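\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}

\title{\bf Minimum-Variance Data-Based Moving Horizon Estimation\\
for Linear Systems under a Robust Stability Requirement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a moving horizon estimation (MHE) scheme for detectable
linear discrete-time systems that is built from one sufficiently exciting,
noise-free input/state/output record. For every horizon and every closed convex
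state constraint set, the scheme is robustly globally exponentially stable under
online process and measurement noise, with any gain $c$ and rate $\lambda$ that
some estimator achieves for the unconstrained system. Without state constraints,
and for Gaussian noise with known covariances, its mean-square error is the
smallest among all estimators with that gain and rate. In the same setting, let
$\varrho$ be the rate of the steady-state Kalman filter and let
$\lambda<\varrho$. Then the asymptotic mean-square error exceeds that of the
Kalman filter by $\exp(-(\beta+o(1))\ln^2c)$ as $c\to\infty$, where
$\beta=p\ln(1/\lambda)/(2\ln^2(\varrho/\lambda))$ and $p$ is the number of
outputs. For affine estimators, including unconstrained least-squares MHE, the
excess decays at best polynomially in $c$.
\end{abstract}

\section{INTRODUCTION}
Feedback, monitoring and diagnosis rely on estimates of states that are not
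measured. For linear systems with Gaussian noise, the Kalman filter
\cite{Kalman} minimizes the mean-square error. Moving horizon estimation (MHE)
can also enforce state constraints \cite{Rawlings}, and its theory is mostly
deterministic. The usual goal is robust global exponential stability (RGES),
which bounds the error for every noise sequence and fixes how fast a wrong prior
or a past disturbance is forgotten.

The fundamental lemma \cite{Willems} allows a linear model to be replaced by a
recorded trajectory. Wolff, Lopez and M\"uller \cite{Wolff22} used it to build
an MHE scheme from noise-free offline inputs, states and outputs. Their main
result \cite[Theorem~2]{Wolff22} concerns controllable, detectable systems with
online measurement noise. It gives RGES if the horizon $L$ is long enough and
the prior weight is small enough. The gain in the proof grows like $\sqrt L$,
and the rate tends to one as $L$ grows.

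Later work has mainly enlarged the class of admissible noise. Practical
stability under bounded offline noise is proven in \cite{Wolff24}, and online
outliers are treated in \cite{Yao}. For Gaussian noise, the scheme in
\cite{Duan26} approaches a model-based MHE as the record grows. Data-based
Kalman and $\mathcal H_\infty$ filters are designed in \cite{Duan23} and
\cite{Braendle}. In model-based MHE, discounted costs give gains that do not
grow with the horizon \cite{Knuefer,Schiller}, and suitable priors stabilize
linear schemes with short horizons \cite{Rao,Gharbi}.

These results do not determine how accurate an RGES estimator can be, and the
two objectives conflict. For an undamped oscillator without process noise,
which is essentially the example of \cite{Wolff22}, the Kalman filter averages
over all past measurements. Its mean-square error tends to zero, but it is not
RGES. An RGES estimator has to be able to forget, and some variance remains.

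This paper makes two contributions. As in \cite{Wolff22}, the offline record is
noise-free.

First, we strengthen \cite[Theorem~2]{Wolff22} by means of a modified scheme
(Theorem~\ref{thm:main}). For every horizon and every closed convex constraint
set, it is RGES under process and measurement noise with any gain and rate that
are achievable for the unconstrained system. Without constraints, and for
Gaussian noise with known covariances, no estimator with this gain and rate has
a smaller mean-square error at any time. The comparison includes nonlinear
estimators that know the model and store all measurements. If the gain exceeds
$\sqrt2$ times the smallest possible one, we also bound the probability that
the estimate differs from the Kalman estimate at all.

Second, in the unconstrained Gaussian case, we find the sharp asymptotic cost of
requiring a faster rate than that of the Kalman filter
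(Theorem~\ref{thm:price}). The excess mean-square error is
$\exp(-(\beta+o(1))\ln^2c)$ for a gain $c\to\infty$, with explicit $\beta$. For
affine estimators it decays at best polynomially. This applies, for any tuning,
to the least-squares schemes of \cite{Wolff22,Wolff24} without inequality
constraints. We are not aware of such results for model-based MHE either.

The closest idea is due to Hassibi and Kailath \cite{Hassibi}. They obtained a
nonlinear adaptive filter by choosing, among the predictions that preserve an
$\mathcal H_\infty$ bound, the best one in the least-squares sense. We apply
this principle to RGES. Linear mixed designs are studied in \cite{Khargonekar},
and a safeguard with a very small average cost appears for control in
\cite{LuMo}. We also use fading-memory filtering \cite{Sorenson} and the
ellipsoids of \cite{Bertsekas}. Squared logarithms are known from small
deviations of geometrically weighted sums \cite{Dunker}.

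Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:mhe} contains the
scheme and the first theorem, and Section~\ref{sec:price} the second. An example
and a conclusion follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Preliminaries and Setup}\label{sec:setup}
We write $\mathbb I_{[a,b]}$ for the integers between $a$ and $b$, $|x|$ for the
Euclidean norm, $\|M\|$ for the spectral norm, and $|x|_M^2=x^\top Mx$ for
$M\succeq0$. Further, $a_+=\max(a,0)$. The vector $x_{[a,b]}$ stacks
$x(a),\dots,x(b)$, and $H_1(x_{[a,b]})$ is the matrix with these columns. Empty
products equal one.

Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+Gw(t),\qquad y(t)=Cx(t)+Du(t)+v(t),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $y(t)\in\R^p$. The matrices $A,B,C,D$ are
unknown. The known matrix $G$ specifies the directions and scale of the process
noise, and $G=0$ is the setting of \cite{Wolff22}. Prior knowledge about the
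states is described by a nonempty closed convex set $\X\subseteq\R^n$.

In the offline phase, a trajectory $(u^d,x^d,y^d)$ of length $N$ with $w=0$ and
$v=0$ is recorded. Let
\[
Z=\begin{bmatrix}H_1(x^d_{[0,N-2]})\\H_1(u^d_{[0,N-2]})\end{bmatrix},\qquad
Y=\begin{bmatrix}H_1(x^d_{[1,N-1]})\\H_1(y^d_{[0,N-2]})\end{bmatrix}
=\begin{bmatrix}A&B\\C&D\end{bmatrix}Z .
\]
\begin{assumption}\label{ass:rank}
The matrix $Z$ has full row rank.
\end{assumption}
By \cite[Corollary~2]{Willems}, this holds if $(A,B)$ is controllable and
$u^d_{[0,N-2]}$ is persistently exciting of order $n+1$. The order required in
\cite{Wolff22} is $L+n$. Under Assumption~\ref{ass:rank}, vectors
$\bar x(k),\bar x(k+1),\bar w(k),\bar v(k)$ satisfy \eqref{eq:sys} at time $k$
if and only if, for some $\alpha(k)$,
\begin{equation}\label{eq:data}
Z\alpha(k)=\begin{bmatrix}\bar x(k)\\u(k)\end{bmatrix},\qquad
Y\alpha(k)=\begin{bmatrix}\bar x(k+1)-G\bar w(k)\\y(k)-\bar v(k)\end{bmatrix}.
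\end{equation}

In the online phase, $u$ and $y$ are measured and a prior $\hat x_0$ is given.
An \emph{estimator} is a sequence of Borel maps
$(\hat x_0,u_{[0,t]},y_{[0,t]})\mapsto\hat x(t)$. Fix weights $P,R\succ0$ and a
rate $\lambda\in(0,1)$. The discounted energy of the disturbances is
\begin{equation}\label{eq:energy}
\mathcal E_t=\lambda^{2t}|x(0)-\hat x_0|_P^2
+\sum_{k=0}^{t-1}\lambda^{2(t-k)}|w(k)|^2
+\sum_{k=0}^{t}\lambda^{2(t-k)}|v(k)|_R^2 .
\end{equation}

For fixed $t$, let $\bd$ stack $P^{1/2}(x(0)-\hat x_0)$, the vectors $w(k)$ for
$k<t$, and the vectors $R^{1/2}v(k)$ for $k\le t$. Then
$\mathcal E_t=|\Lambda\bd|^2$ with a diagonal matrix $0\prec\Lambda\preceq I$.
Up to terms that depend only on $\hat x_0$ and $u$, we have
$y_{[0,t]}=\mathcal O\bd$ and $x(t)=\mathcal F\bd$ for certain matrices
$\mathcal O$ and $\mathcal F$. Because of $v$, the matrix $\mathcal O$ has full
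row rank.

We call $\bar\bd\in\bd+\ker\mathcal O$ an \emph{explanation} and
$|\Lambda\bar\bd|^2$ its \emph{cost}. Explanations correspond to the
trajectories $(\bar x,\bar w,\bar v)$ of \eqref{eq:sys} on $\mathbb I_{[0,t]}$
that produce the observed measurements. Let $\bd^\circ$ be the cheapest
explanation, $V_t$ its cost and $x^\circ(t)$ its final state. By orthogonality,
\begin{equation}\label{eq:pyth}
|\Lambda(\bd^\circ+\bz)|^2=V_t+|\Lambda\bz|^2
\qquad\text{for all }\bz\in\ker\mathcal O .
\end{equation}
A linear image of a ball is an ellipsoid, so there is a unique $S_t\succeq0$
with
\begin{equation}\label{eq:S}
\{\mathcal F\bz:\bz\in\ker\mathcal O,\ |\Lambda\bz|\le1\}
=\{S_t^{1/2}a:|a|\le1\}.
\end{equation}
It does not depend on the online measurements. We set
$\gamma=\sup_{t\ge0}\|S_t\|^{1/2}$, which is positive since $S_0\succ0$. By
\eqref{eq:S}, any two explanations satisfy
\begin{equation}\label{eq:two}
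|f^\top(\bar x_1(t)-\bar x_2(t))|\le|f|_{S_t}\,|\Lambda(\bar\bd_1-\bar\bd_2)|
\qquad\text{for all }f\in\R^n .
\end{equation}

In the \emph{Gaussian model}, $\hat x_0$ and $u$ are deterministic, and
$x(0)\sim\mathcal N(\hat x_0,P^{-1})$, $w(k)\sim\mathcal N(0,I)$ and
$v(k)\sim\mathcal N(0,R^{-1})$ are independent. Thus
$\bd\sim\mathcal N(0,I)$. Let $\bd^K$ be the orthogonal projection of $\bd$ onto
$(\ker\mathcal O)^\perp$. It is the cheapest explanation for $\lambda=1$, and it
equals $\E[\bd\mid y_{[0,t]}]$. Its final state $x^K(t)$ is therefore the Kalman
estimate, and every estimator satisfies
\begin{equation}\label{eq:excess}
\E|\hat x(t)-x(t)|^2=\E|x^K(t)-x(t)|^2+\Delta_t,\qquad
\Delta_t:=\E|\hat x(t)-x^K(t)|^2 .
\end{equation}

\section{Minimum-Variance Robust Data-Based MHE}\label{sec:mhe}
The scheme has a horizon $L\ge1$ and a gain parameter $c\ge\gamma$. At time $t$,
set $s=(t-L+1)_+$ and solve
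\begin{subequations}\label{eq:mhe}
\begin{align}
\underset{\bar x,\bar w,\bar v,\alpha}{\text{minimize}}\quad
&\lambda^{2(t-s)}\Gamma_s(\bar x(s))
+\sum_{k=s}^t\lambda^{2(t-k)}\big(|\bar w(k)|^2+|\bar v(k)|_R^2\big)\\
\text{s.t.}\quad&\text{\eqref{eq:data} and }\bar x(k)\in\X
\quad\text{for all }k\in\mathbb I_{[s,t]} .
\end{align}
\end{subequations}
The variable $\bar x(t+1)$ is free, so $\bar w(t)=0$ at the optimum. Denote the
optimal value by $J_t$ and the optimal $\bar x(t)$ by $x^\star(t)$. The estimate
is
\begin{equation}\label{eq:proj}
\hat x(t)=\operatorname*{arg\,min}_{z\in\X}\Big\{|z-x^K(t)|:\
(z-x^\star(t))(z-x^\star(t))^\top\preceq J_t\,(c^2I-S_t)\Big\}.
\end{equation}
The matrix inequality describes a possibly degenerate ellipsoid centered at
$x^\star(t)\in\X$, so the minimizer exists and is unique. The idea is that $J_t$
is a lower bound on $\mathcal E_t$. A large value of $J_t$ proves that the
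disturbances were large, and the stability requirement then leaves room to move
towards the Kalman estimate.

The prior weighting starts from $\Gamma_0(z)=|z-\hat x_0|_P^2$ and is updated by
\begin{equation}\label{eq:prior}
\Gamma_{k+1}(z)=\lambda^2\min\big\{\Gamma_k(\bar x(k))+|\bar w(k)|^2
+|\bar v(k)|_R^2:\ \text{\eqref{eq:data} holds and }\bar x(k+1)=z\big\},
\end{equation}
with $\min\emptyset=\infty$. By dynamic programming, \eqref{eq:mhe} finds the
cheapest explanation whose states lie in $\X$ on $\mathbb I_{[s,t]}$. It is
feasible whenever the true states lie in $\X$. If it is infeasible, $\hat x(t)$
may be chosen arbitrarily.

\begin{remark}
Each $\Gamma_k$ is quadratic on an affine subspace and infinite elsewhere, so it
is stored in $O(n^2)$ numbers. The update \eqref{eq:prior} is the fading-memory
filter of \cite{Sorenson}, written in terms of the data. Minimizing the
expression in braces for $k=t$, with $\bar x(t)=z$ fixed instead of
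$\bar x(t+1)$, gives
$V_t+\min\{|a|^2:z=x^\circ(t)+S_t^{1/2}a\}$ by \eqref{eq:pyth} and \eqref{eq:S}.
Hence the recursion delivers $S_t$, and a second copy with $\lambda=1$ delivers
$x^K(t)$. Memory and problem size are bounded in $t$. Since exact data determine
$A,B,C,D$, all results also hold for the model-based form of the scheme.
\end{remark}

We now turn to the analysis.
\begin{assumption}\label{ass:det}
All unobservable eigenvalues of $(A,C)$ lie in the open unit disk.
\end{assumption}

\begin{definition}\label{def:rges}
An estimator is $(c,\lambda)$-RGES if, for all $\hat x_0$, all $t\ge0$ and all
trajectories of \eqref{eq:sys} with states in $\X$,
\begin{equation}\label{eq:rges}
|\hat x(t)-x(t)|\le c\sqrt{\mathcal E_t}.
\end{equation}
\end{definition}
The definition in \cite{Wolff22} has $w=0$ and asks for
\begin{equation}\label{eq:max}
|\hat x(t)-x(t)|\le\max\Big\{c_1\lambda_1^t|x(0)-\hat x_0|,\
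\max_{0\le j\le t}c_2\lambda_2^j|v(t-j)|\Big\}.
\end{equation}
Summing a geometric series shows that \eqref{eq:rges} implies \eqref{eq:max}
with $\lambda_1=\lambda$, any $\lambda_2\in(\lambda,1)$, $c_1^2=2c^2\|P\|$ and
$c_2^2=2c^2\|R\|/(1-\lambda^2/\lambda_2^2)$. Conversely, \eqref{eq:max} implies
\eqref{eq:rges} for $w=0$, with $\lambda=\max(\lambda_1,\lambda_2)$ and
$c^2=\max(c_1^2\|P^{-1}\|,c_2^2\|R^{-1}\|)$.

The first lemma shows that admissible pairs $(c,\lambda)$ exist under
Assumption~\ref{ass:det}. The second will show that $V_t$ is rarely small.

\begin{lemma}\label{lem:finite}
If $\lambda$ exceeds the modulus of every unobservable eigenvalue of $(A,C)$,
then $\gamma<\infty$.
\end{lemma}
\begin{proof}
Choose $K_o$ such that $A-K_oC$ has spectral radius less than $\lambda$. An
element $\bz\in\ker\mathcal O$ corresponds to sequences with
$\xi(k+1)=A\xi(k)+Gw(k)$ and $C\xi(k)+v(k)=0$. Hence
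$\xi(k+1)=(A-K_oC)\xi(k)+Gw(k)-K_ov(k)$. Since
$\sum_j\lambda^{-2j}\|(A-K_oC)^j\|^2<\infty$, the Cauchy--Schwarz inequality
bounds $|\xi(t)|$ by a multiple of $|\Lambda\bz|$, uniformly in $t$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\nu=\lceil n/p\rceil$. Then $V_t=\bd^\top M\bd$ for a matrix $M\succeq0$
that satisfies
\[
\det(I+aM)\ge\prod_{j=\nu}^t(1+a\lambda^{2j})^p\qquad\text{for all }a\ge0 .
\]
\end{lemma}
\begin{proof}
The map $\bd\mapsto\bd^\circ$ is linear, so $V_t$ is a positive semidefinite
quadratic form in $\bd$. Fix $j\in\mathbb I_{[\nu,t]}$. Consider the vectors
$f=(f_0,\dots,f_t)$, $f_k\in\R^p$, with $f_k=0$ for $k<t-j$ and
$\sum_{i=0}^jf_{t-j+i}^\top CA^i=0$. Since $\mathcal O^\top$ is injective, the
vectors $\mathbf q=\mathcal O^\top f$ form a space of dimension at least
$p(j+1)-n\ge p(j+1-\nu)$.

The state $x(t-j)$ cancels in $f^\top\mathcal O\bd$, so this expression involves
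only $w(k)$ and $v(k)$ with $k\ge t-j$. Therefore
$|\Lambda^{-1}\mathbf q|\le\lambda^{-j}|\mathbf q|$. For every
$\bz\in\ker\mathcal O$ we obtain
\[
|\mathbf q|^2=\mathbf q^\top(\mathbf q+\bz)
\le\lambda^{-j}|\mathbf q|\,|\Lambda(\mathbf q+\bz)| .
\]
Minimizing over $\bz$ gives
$\mathbf q^\top M\mathbf q\ge\lambda^{2j}|\mathbf q|^2$. By the min-max theorem,
$M$ has at least $p(j+1-\nu)$ eigenvalues that are not smaller than
$\lambda^{2j}$. Sort the eigenvalues in decreasing order and take them in groups
of $p$ to obtain the claim.
\end{proof}

\begin{theorem}[RGES with minimum variance]\label{thm:main}
Let Assumptions~\ref{ass:rank} and~\ref{ass:det} hold, let $\lambda\in(0,1)$,
and let $\gamma\le c<\infty$. For every $L\ge1$, the scheme
\eqref{eq:mhe}--\eqref{eq:prior} has the following properties.
\begin{enumerate}
\item[(a)] It is $(c,\lambda)$-RGES for every closed convex $\X$. For
$\X=\R^n$, no estimator is $(c',\lambda)$-RGES with $c'<\gamma$.
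\item[(b)] In the Gaussian model with $\X=\R^n$, it minimizes
$\E|\hat x(t)-x(t)|^2$ among all $(c,\lambda)$-RGES estimators, at every $t$.
\item[(c)] In the Gaussian model, let $\theta=c^2/(2\gamma^2)-1>0$ and
\begin{equation}\label{eq:pi}
\pi_t=2^{n/2}\prod_{j=\nu}^t(1+\theta\lambda^{2j})^{-p/2}.
\end{equation}
Outside an event of probability at most $\pi_t$, the estimate $\hat x(t)$ is the
Euclidean projection of $x^K(t)$ onto $\X$ whenever \eqref{eq:mhe} is feasible.
For $\X=\R^n$, moreover, $\Delta_t\le2\gamma^2\pi_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
We fix $t$ and drop the time argument of $x$, $\hat x$, $x^\star$, $x^\circ$ and
$x^K$.

\emph{Step 1: stability.} The explanations admitted in \eqref{eq:mhe} form a
closed convex set that contains $\bd$. Let $\bd^\star$ be its cheapest element.
The optimality condition
$(\Lambda\bd^\star)^\top\Lambda(\bd-\bd^\star)\ge0$ gives
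$|\Lambda(\bd-\bd^\star)|^2\le\mathcal E_t-J_t$. For a unit vector $f$, we use
\eqref{eq:two}, the constraint in \eqref{eq:proj} and the Cauchy--Schwarz
inequality to get
\[
|f^\top(\hat x-x)|\le|f|_{S_t}\sqrt{\mathcal E_t-J_t}
+\sqrt{c^2-|f|_{S_t}^2}\,\sqrt{J_t}\le c\sqrt{\mathcal E_t}.
\]
This is \eqref{eq:rges}.

\emph{Step 2: optimality.} Let $\X=\R^n$, so that $x^\star=x^\circ$ and
$J_t=V_t$. Suppose that a $(c',\lambda)$-RGES estimator returns $x^\circ+q$.
Every explanation could be the true trajectory. By \eqref{eq:pyth} and
\eqref{eq:S}, for each $a\in\R^n$ there is an explanation with final state
$x^\circ-S_t^{1/2}a$ and cost at most $V_t+|a|^2$. Hence
\[
|q+S_t^{1/2}a|^2\le c'^2(V_t+|a|^2)\qquad\text{for all }a\in\R^n .
\]
Letting $|a|\to\infty$ gives $\|S_t\|\le c'^2$. As $t$ is arbitrary,
$c'\ge\gamma$, which completes (a).

Now let $c'=c$. If $V_t=0$, then $q=0$. If $V_t>0$, then homogeneity and
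continuity show that the matrix $[\,q/\sqrt{V_t}\ \ S_t^{1/2}\,]$ has norm at
most $c$. In both cases, $qq^\top\preceq V_t(c^2I-S_t)$. Thus every
$(c,\lambda)$-RGES estimator returns a feasible point of \eqref{eq:proj}, and
$\hat x$ is at least as close to $x^K$ as that point. Part (b) follows from
\eqref{eq:excess}.

\emph{Step 3: agreement with the Kalman filter.} Define
\[
Q=\gamma^{-2}\big(|x^K-x^\circ|^2-(c^2-2\gamma^2)V_t\big).
\]
Suppose that $Q\le0$ and that \eqref{eq:mhe} is feasible. Let $z$ be the
projection of $x^K$ onto $\X$. By \eqref{eq:pyth} and \eqref{eq:two},
$|x^\circ-x^\star|\le\gamma\sqrt{J_t-V_t}$. The projection is nonexpansive and
$x^\star\in\X$, so
\[
|z-x^\star|\le|x^K-x^\star|
\le\sqrt{(c^2-2\gamma^2)V_t}+\gamma\sqrt{J_t-V_t}
\le\sqrt{(c^2-\gamma^2)J_t}.
\]
Since $S_t\preceq\gamma^2I$, the point $z$ is feasible in \eqref{eq:proj}, and
therefore $\hat x=z$.

It remains to bound $\Prob(Q>0)$. The vector $x^K-x^\circ\in\R^n$ is linear in
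$\bd$, and \eqref{eq:two} and \eqref{eq:pyth} give
\[
|x^K-x^\circ|\le\gamma|\Lambda(\bd^K-\bd^\circ)|\le\gamma|\Lambda\bd^K|
\le\gamma|\bd| .
\]
Hence $Q=\bd^\top(M_1-2\theta M)\bd$, where $0\preceq M_1\preceq I$ and
$\operatorname{rank}M_1\le n$. With $M_2=I+\theta M\succeq I$, the matrix
$M_2^{-1/2}M_1M_2^{-1/2}$ has the same two properties. The Gaussian integral and
Lemma~\ref{lem:det} yield
\[
\Prob(Q>0)\le\E e^{Q/4}=\det\big(M_2-\tfrac12M_1\big)^{-1/2}
\le2^{n/2}\det(M_2)^{-1/2}\le\pi_t .
\]
For $\X=\R^n$, the feasible set of \eqref{eq:proj} contains the ball of radius
$\sqrt{(c^2-\gamma^2)V_t}$ around $x^\circ$. Since
$(a-b)_+^2\le(a^2-b^2)_+$ for $a,b\ge0$, it follows that
$|\hat x-x^K|^2\le\gamma^2Q_+\le2\gamma^2e^{Q/4}$. Taking expectations completes
(c).
\end{proof}

\begin{remark}
The bound \eqref{eq:pi} depends on the system only through $n$, $p$ and
$c/\gamma$. From $\ln(1+\theta a)\ge a\ln(1+\theta)$ for $a\in[0,1]$, we get
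\[
\lim_{t\to\infty}\pi_t\le
2^{n/2}\big(\sqrt2\,\gamma/c\big)^{p\lambda^{2\nu}/(1-\lambda^2)} .
\]
For a fixed ratio $c/\gamma>\sqrt2$, this is exponentially small in the memory
length $1/(1-\lambda^2)$.
\end{remark}

\begin{remark}
The constraint set in \cite{Wolff22} need not be convex. For a closed nonconvex
set, run the scheme with its closed convex hull and return a point of the set
nearest to $\hat x(t)$. This at most doubles the error. The resulting estimator
is $(2c,\lambda)$-RGES for every horizon.
\end{remark}

\section{The Price of Robust Stability}\label{sec:price}
In this section, $\X=\R^n$ and the Gaussian model is in force. We determine how
fast the smallest possible excess $\Delta_t$ decays as the gain $c$ grows. For
the analysis, we write the Kalman filter as
\begin{align*}
\iota(k)&=y(k)-Cx^-(k)-Du(k),&F_k&=C\Sigma_kC^\top+R^{-1},\\
x^K(k)&=x^-(k)+K_k\iota(k),&K_k&=\Sigma_kC^\top F_k^{-1},\\
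x^-(k+1)&=Ax^K(k)+Bu(k),&\Sigma_{k+1}&=A(I-K_kC)\Sigma_kA^\top+GG^\top,
\end{align*}
with $x^-(0)=\hat x_0$ and $\Sigma_0=P^{-1}$. The innovations
$\iota(k)\sim\mathcal N(0,F_k)$ are independent, and
$y_{[0,t]}\mapsto\iota_{[0,t]}$ is an affine bijection.

We use the following result of \cite{deSouza}. Under Assumption~\ref{ass:det},
the Riccati recursion has a unique fixed point $\bar\Sigma\succeq0$ whose gain
$\bar K$ places all eigenvalues of $A(I-\bar KC)$ in the closed unit disk. The
recursion converges to $\bar\Sigma$ from every initial matrix
$\succeq\bar\Sigma$. Let $\varrho\le1$ be the spectral radius of $A(I-\bar KC)$,
which is also that of $\bar A=(I-\bar KC)A$. For example, if $G=0$ and $A$ has
no eigenvalue outside the closed unit disk, then $\bar\Sigma=0$ and $\varrho$ is
the spectral radius of $A$.

\begin{lemma}\label{lem:kalman}
Under Assumption~\ref{ass:det}, $\Sigma_k\to\bar\Sigma$ and
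$A_k:=(I-K_kC)A\to\bar A$. For every $\varrho_1>\varrho$ there is a constant $b$
with $\|A_k\cdots A_{j+1}\|\le b\varrho_1^{k-j}$ for all $k\ge j\ge0$.
\end{lemma}
\begin{proof}
Let $\Sigma_k'$ solve the recursion from $\Sigma_0+\bar\Sigma$. By monotonicity,
$\Sigma_k\preceq\Sigma_k'\to\bar\Sigma$, so $\Sigma_k$, $K_k$ and $F_k$ are
bounded. Put $\Psi_0=I$ and $\Psi_{k+1}=A(I-K_kC)\Psi_k$. The covariance of
$\iota(k)$ with $x(0)$ is $C\Psi_k\Sigma_0$. Bessel's inequality for the
orthonormal components of $F_k^{-1/2}\iota(k)$, together with $\Sigma_0\succ0$,
gives $C\Psi_k\to0$. Choose $K_o$ such that $A-K_oC$ is Schur. Then
$\Psi_{k+1}=(A-K_oC)\Psi_k+(K_o-AK_k)C\Psi_k$ shows that $\Psi_k\to0$.

If the gains $K_k$ are used with the prior covariance $\Sigma_0+\bar\Sigma$, the
prediction error has covariance $\Sigma_k+\Psi_k\bar\Sigma\Psi_k^\top$. By
optimality of the Kalman filter, this is $\succeq\Sigma_k'$. Hence
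$\Sigma_k\to\bar\Sigma$ and $A_k\to\bar A$. For the last claim, take an induced
norm in which $\bar A$ has norm less than $\varrho_1$. All but finitely many
$A_k$ then have this property too.
\end{proof}

For any sequence $\bar x(0),\dots,\bar x(t)$, define the residuals
$r(k)=\bar x(k+1)-A\bar x(k)-Bu(k)$ and $\bar v(k)=y(k)-C\bar x(k)-Du(k)$. Its
deviation $g=\bar x-x^K$ from the Kalman estimate satisfies, for $k\ge1$,
\begin{subequations}\label{eq:g}
\begin{align}
\iota(k)&=C\big(Ag(k-1)+r(k-1)\big)+\bar v(k),\label{eq:ga}\\
g(k)&=A_kg(k-1)+(I-K_kC)r(k-1)-K_k\bar v(k).\label{eq:gb}
\end{align}
\end{subequations}
The next lemma is a standard shadowing argument. It allows us to prove the lower
bound for estimators that are only assumed robust to measurement noise, as in
\cite{Wolff22}.

\begin{lemma}\label{lem:shadow}
Suppose that no eigenvalue of $A$ has modulus $\lambda$. If an estimator
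satisfies \eqref{eq:rges} with $c\ge1$ for all trajectories with $w=0$, then
$|\hat x(t)-\bar x(t)|\le b\,c\,\mathcal R$ for every sequence $\bar x$, where
\[
\mathcal R^2=\lambda^{2t}|\bar x(0)-\hat x_0|^2
+\sum_{k=0}^{t-1}\lambda^{2(t-k)}|r(k)|^2
+\sum_{k=0}^{t}\lambda^{2(t-k)}|\bar v(k)|^2
\]
and $b$ depends only on $A,C,P,R$ and $\lambda$.
\end{lemma}
\begin{proof}
Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $A$ for the eigenvalues of
modulus below and above $\lambda$. The matrix $A$ is invertible on the range of
$\Pi_+$, so we may define
\[
h(k)=\sum_{j=0}^{k-1}A^{k-1-j}\Pi_-r(j)-\sum_{j=k}^{t-1}A^{k-1-j}\Pi_+r(j).
\]
Then $h(k+1)=Ah(k)+r(k)$. The sequence $\lambda^{t-k}h(k)$ is the convolution of
$\lambda^{t-j}r(j)$ with an absolutely summable kernel that does not depend on
$t$. By Young's inequality, $\sum_{k=0}^t\lambda^{2(t-k)}|h(k)|^2$ is at most a
constant times $\mathcal R^2$. Now $\bar x-h$ is a trajectory with $w=0$ that
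produces the given measurements with measurement noise $\bar v+Ch$. Apply
\eqref{eq:rges} to it and add $|h(t)|$.
\end{proof}

\begin{theorem}[Sharp price of RGES]\label{thm:price}
Let Assumptions~\ref{ass:rank} and~\ref{ass:det} hold, and consider the Gaussian
model with $\X=\R^n$. Suppose that $0<\lambda<\varrho$ and $\gamma<\infty$, and
set
\[
\beta=\frac{p\,\ln(1/\lambda)}{2\ln^2(\varrho/\lambda)},\qquad
\chi=\frac{2\ln(1/\varrho)}{\ln(\varrho/\lambda)} .
\]
The following hold as $c\to\infty$, with $o(1)$ terms that do not depend on the
horizon or on the estimator.
\begin{enumerate}
\item[(a)] The scheme \eqref{eq:mhe}--\eqref{eq:prior} satisfies
$\limsup_{t\to\infty}\Delta_t\le\exp(-(\beta-o(1))\ln^2c)$.
\item[(b)] Every estimator that satisfies \eqref{eq:rges} for all trajectories
with $w=0$ has $\liminf_{t\to\infty}\Delta_t\ge\exp(-(\beta+o(1))\ln^2c)$.
\item[(c)] If the estimator in (b) is affine in $y_{[0,t]}$, then
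$\liminf_{t\to\infty}\Delta_t\ge c^{-\chi-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\delta\in(0,\ln(\varrho/\lambda))$ and put $\varrho_1=\varrho e^\delta$.
The positive constants $b,b_0,b_1,b_2$ and those implied by $O(\cdot)$ do not
depend on $c$, $t$, $T$ or the estimator. The value of $b$ may change between
occurrences. In each part, an integer $T$ is chosen as a function of $c$. We
take $t>T$ and set $\tau=t-T$.

\emph{Part (a).} Let $c\ge2\gamma$. The feasible set of \eqref{eq:proj} then
contains the ball of radius $c\sqrt{V_t}/2$ around $x^\circ(t)$. Let $\bar x$ be
the state sequence of the cheapest explanation at time $t$, so that
$g(t)=x^\circ(t)-x^K(t)$. Its restriction to $\mathbb I_{[0,\tau]}$ is an
explanation at time $\tau$ of cost at most $\lambda^{-2T}V_t$. Applying
\eqref{eq:two} at time $\tau$ gives
\[
|g(\tau)|\le\gamma\lambda^{-T}\sqrt{V_t}+U,\qquad
U:=\gamma\sqrt{\mathcal E_\tau}+|x(\tau)-x^K(\tau)| .
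\]
The residuals of $\bar x$ at time $k$ have norm at most
$b\lambda^{k-t}\sqrt{V_t}$. Since $\varrho_1>\lambda$, \eqref{eq:gb} and
Lemma~\ref{lem:kalman} yield
\[
|g(t)|\le b_1\varrho_1^T\big(U+\lambda^{-T}\sqrt{V_t}\big).
\]
Let $T$ be the largest integer with $4b_1(\varrho_1/\lambda)^T\le c$. Thus
$T=\ln c/\ln(\varrho_1/\lambda)+O(1)$. If $U\le\lambda^{-T}\sqrt{V_t}$, then
$|g(t)|\le c\sqrt{V_t}/2$ and hence $\hat x(t)=x^K(t)$. Otherwise,
$|\hat x(t)-x^K(t)|\le|g(t)|\le2b_1\varrho_1^TU$. Splitting according to whether
$U\le T^2$, we obtain
\begin{equation}\label{eq:split}
\Delta_t\le4b_1^2\varrho_1^{2T}\Big(T^4\,\Prob(V_t\le T^4\lambda^{2T})
+\E\big[U^2\mathbf 1_{\{U>T^2\}}\big]\Big).
\end{equation}

We have $U^2\le2\gamma^2\mathcal E_\tau+2|x(\tau)-x^K(\tau)|^2$. The right-hand
side is a positive semidefinite quadratic form in a standard Gaussian vector,
and its mean is at most some $b_0$. Diagonalizing it and using Jensen's
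inequality gives $\E\exp(U^2/(4b_0))\le\sqrt2$. The last expectation in
\eqref{eq:split} is therefore at most $b\exp(-T^4/b)$. With
$\epsilon=T^4\lambda^{2T}$, Lemma~\ref{lem:det} gives
\begin{align*}
\Prob(V_t\le\epsilon)&\le e^{1/2}\,\E e^{-V_t/(2\epsilon)}
=e^{1/2}\det(I+M/\epsilon)^{-1/2}\\
&\le e^{1/2}\prod_{j=\nu}^T\big(T^2\lambda^{T-j}\big)^p
=\exp\Big(-\frac p2T^2\ln\frac1\lambda+O(T\ln T)\Big).
\end{align*}
Insert these bounds and the value of $T$ into \eqref{eq:split}. Since $\delta$
is arbitrarily small, (a) follows.

\emph{Part (b).} Inequality \eqref{eq:rges} remains true when $\lambda$ is
increased, and $\beta$ and $\chi$ are continuous in $\lambda$. In (b) and (c),
we may therefore assume from the outset that no eigenvalue of $A$ has modulus
$\lambda$. We construct an event on which the recent measurements almost fit a
noise-free trajectory that the Kalman filter has not yet reached.

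For fixed $T$, the product $\Phi=A_t\cdots A_{\tau+1}$ tends to the $T$th power
of $\bar A$ as $t\to\infty$. That power has norm at least $\varrho^T$. For all
large $t$, there is thus a deterministic vector $\xi$ with
\[
|\xi|=e^{-\delta T},\qquad|\Phi\xi|\ge\tfrac12e^{-\delta T}\varrho^T .
\]
Define $\bar x(k)=x^K(k)$ for $k<\tau$, $\bar x(\tau)=x^K(\tau)+\xi$, and
$\bar x(k+1)=A\bar x(k)+Bu(k)$ for $k\ge\tau$. Then $g(\tau)=\xi$, and $r(k)=0$
for $k\ge\tau$. Moreover, $\bar x(0)-\hat x_0=K_0\iota(0)$, and the residuals up
to time $\tau$ are
\begin{equation}\label{eq:res}
r(k-1)=K_k\iota(k)+\mathbf 1_{\{k=\tau\}}\xi,\qquad
\bar v(k)=(I-CK_k)\iota(k)-\mathbf 1_{\{k=\tau\}}C\xi .
\end{equation}
Consider the events
\[
\Omega_1=\Big\{\sum_{k=0}^\tau\lambda^{2(\tau-k)}|\iota(k)|^2
\le\frac{2\sup_k\operatorname{tr}F_k}{1-\lambda^2}\Big\},\qquad
\Omega_2=\big\{|\bar v(k)|\le e^{-3\delta T}\lambda^{k-\tau}
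\text{ for all }k\in\mathbb I_{[\tau+1,t]}\big\}.
\]
Markov's inequality gives $\Prob(\Omega_1)\ge1/2$. By \eqref{eq:g},
$\bar v_{[\tau+1,t]}$ is an affine function of $\iota_{[\tau+1,t]}$ alone, so
$\Omega_1$ and $\Omega_2$ are independent. The linear part of this function is
block triangular with identity diagonal blocks, so it preserves volume.

On $\Omega_2$, \eqref{eq:gb} and Lemma~\ref{lem:kalman} give, for
$k\in\mathbb I_{[\tau,t]}$,
\begin{equation}\label{eq:gclose}
|g(k)-A_k\cdots A_{\tau+1}\xi|\le be^{-3\delta T}\varrho_1^{k-\tau}.
\end{equation}
Since $\varrho_1\le e^\delta$, we get $|g(k)|\le b$. By \eqref{eq:ga}, also
$|\iota(k)|\le b$ for $k>\tau$. As $R^{-1}\preceq F_k\preceq bI$, the density of
$\iota_{[\tau+1,t]}$ is at least $e^{-bT}$ on $\Omega_2$. Multiplying by the
volumes of the $T$ balls that define $\Omega_2$, we find
\begin{equation}\label{eq:problow}
\Prob(\Omega_1\cap\Omega_2)\ge
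\exp\Big(-pT^2\Big(\frac12\ln\frac1\lambda+3\delta\Big)-O(T)\Big).
\end{equation}

On $\Omega_1\cap\Omega_2$ and for large $T$, \eqref{eq:gclose} with $k=t$ yields
\[
|\bar x(t)-x^K(t)|\ge\big(\tfrac12-be^{-\delta T}\big)e^{-\delta T}\varrho^T
\ge\tfrac13e^{-\delta T}\varrho^T .
\]
On the same event, \eqref{eq:res} gives
$\mathcal R^2\le\lambda^{2T}(b+Te^{-6\delta T})$. Hence
$|\hat x(t)-\bar x(t)|\le b_2c\lambda^T$ by Lemma~\ref{lem:shadow}. Let $T$ be
the smallest integer with $b_2c\lambda^T\le\frac16e^{-\delta T}\varrho^T$. Then
$T=\ln c/(\ln(\varrho/\lambda)-\delta)+O(1)$, and for large $c$,
\begin{equation}\label{eq:forced}
|\hat x(t)-x^K(t)|\ge\tfrac16e^{-\delta T}\varrho^T
\qquad\text{at every point of }\Omega_1\cap\Omega_2 .
\end{equation}
The right-hand side is $e^{-O(T)}$. Together with \eqref{eq:problow}, this
proves (b), since $\delta$ is arbitrarily small.

\emph{Part (c).} Here $\hat x(t)-x^K(t)$ is affine in $\iota_{[0,t]}$. If all
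innovations vanish, then $x^K$ is the noise-free trajectory from $\hat x_0$ and
produces the measurements, so \eqref{eq:rges} forces $\hat x(t)=x^K(t)$. Thus
$\hat x(t)-x^K(t)=\mathcal L\iota_{[0,t]}$ for a matrix $\mathcal L$. Take the
innovation sequence with $\iota(k)=0$ for $k\le\tau$ and $\bar v(k)=0$ for
$k>\tau$. It belongs to $\Omega_1\cap\Omega_2$ and has squared norm at most
$bT$. From \eqref{eq:forced} and $F_k\succeq R^{-1}$, we conclude that
\[
\Delta_t\ge\frac{\|\mathcal L\|^2}{\|R\|}
\ge\frac{e^{-2\delta T}\varrho^{2T}}{bT}.
\]
Inserting the value of $T$ and letting $\delta\to0$ proves (c).
\end{proof}

\begin{remark}
If $\varrho=1$, as for an observable undamped oscillator with $G=0$, then
$\chi=0$. The excess of affine estimators then decays more slowly than every
power of $c$, while that of the proposed scheme decays faster than every power.
If $\lambda>\varrho$, then \eqref{eq:gb} and Lemma~\ref{lem:kalman} show that
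the Kalman filter is itself $(c,\lambda)$-RGES for large $c$, so the price is
zero. Theorem~\ref{thm:price} does not cover $\lambda=\varrho$.
\end{remark}

\begin{remark}
Under the hypothesis of Lemma~\ref{lem:finite}, $\beta$ is also the optimal
exponent for the original definition \eqref{eq:max} with $c_1=c_2=c$ and
$\lambda_1=\lambda_2=\lambda$. Part (b) applies after changing $c$ by a constant
factor. For the upper bound, run the scheme with a slightly smaller rate and use
the continuity of $\beta$.
\end{remark}

\section{Numerical Example}\label{sec:example}
The gap between affine and nonlinear estimators is already large at moderate
gains. All numbers below are derived, not simulated. Consider
\[
x(t+1)=x(t)+u(t),\qquad y(t)=x(t)+v(t)
\]
in the Gaussian model with $\X=\R$, $R=1$, $P=19$ and $\lambda^2=0.95$. Then
$S_t^{-1}=19\lambda^{2t}+\sum_{j=0}^t\lambda^{2j}=20$, so $\gamma^2=1/20$. The
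Kalman filter has mean-square error $1/(t+20)$. It is not RGES, because it
reduces an initial error only by the factor $19/(t+20)$. The discounted
least-squares estimate $x^\circ$ is RGES, and its mean-square error tends to
$1/39$.

Choose $c^2=1/2$, so that $c/\gamma\approx3.2$ and $\theta=4$. Step
\eqref{eq:proj} clips the Kalman estimate to the interval with center
$x^\circ(t)$ and radius $\sqrt{0.45\,V_t}$. The function
$j\mapsto\ln(1+4\cdot0.95^j)$ is convex and exceeds $\ln2$ at $j=26$. Its sum
over $j\in\mathbb I_{[1,51]}$ is therefore at least $51\ln2$, and
$\pi_t\le2^{-25}$ for $t\ge51$. Theorem~\ref{thm:main} gives
\[
\E|\hat x(t)-x(t)|^2\le\frac1{t+20}+3\cdot10^{-9}\qquad\text{for all }t\ge51 .
\]

Now take any affine estimator with the same $c$ and $\lambda$. Its error is
$f_*(x(0)-\hat x_0)+\sum_{j=0}^tf_jv(t-j)$ with $\sum_jf_j-f_*=1$, and
\eqref{eq:rges} requires
\[
\frac{f_*^2}{19\lambda^{2t}}+\sum_{j=0}^t\lambda^{-2j}f_j^2\le\frac12 .
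\]
For $t\ge108$, the Cauchy--Schwarz inequality gives
$|\sum_{j\ge108}f_j-f_*|^2\le10\cdot0.95^{108}<0.04$. Hence
$\sum_{j<108}f_j>0.8$, and the mean-square error is at least
$0.64/108>5.9\cdot10^{-3}$. As $t\to\infty$, this is more than $10^6$ times the
mean-square error of the proposed scheme, under the same stability guarantee.

\section{Conclusion}\label{sec:conclusion}
From a noise-free, sufficiently exciting record, we constructed an MHE scheme
that is RGES for every horizon and every closed convex constraint set, with any
gain and rate achievable for the unconstrained system. In the unconstrained
Gaussian case, it has the least mean-square error compatible with this
guarantee. For rates faster than that of the Kalman filter, we found the sharp
exponent of the remaining excess. We did not treat noisy offline records, which
are covered by the practical stability result of \cite{Wolff24}. Optimality
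under active state constraints and under non-Gaussian noise also remains open.

\end{document}
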